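\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}

\title{The Order of the Random $k$-SAT Threshold\\ by Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $r_k$ be the clause density up to which a random $k$-SAT formula is
satisfiable with high probability. Achlioptas and Moore proved that
$r_k>2^{k-1}\ln 2-d_k$, where $d_k\to(1+\ln 2)/2$. We give a one-page proof
that needs only the inequalities of Chebyshev and Hoeffding. It weights the
satisfying assignments so that their total weight has mean 1 and variance
tending to 0. No sharp threshold theorem, Laplace method or maximization over
overlaps is involved. A separate short argument, also free of sharp threshold
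theorems, recovers their asymptotic bound for Not All Equal $k$-SAT with the
same additive constant.
\end{abstract}

\section{Introduction}

A $k$-clause is a disjunction of $k$ literals on distinct variables. Let
$F_k(n,m)$ be the conjunction of $m$ independent, uniformly random $k$-clauses
on $n$ Boolean variables. We fix $k$ and a density $r$, take
$m=\lfloor rn\rfloor$, and write $F_k(n,rn)$ for the resulting formula. An
event holds with high probability (w.h.p.) if its probability tends to 1 as
$n\to\infty$. Set
\[
 r_k=\sup\{r\ge 0: F_k(n,rn)\text{ is satisfiable w.h.p.}\}.
\]

Counting satisfying assignments gives $r_k\le 2^k\ln 2$, as Franco and
Paull~\cite{FP} noticed. The early lower bounds came from
algorithms~\cite{CR,FS} and had order $2^k/k$. Achlioptas and
Moore~\cite{AM,AM2} found the correct order, proving
$r_k>2^{k-1}\ln2-d_k$ with $d_k\to(1+\ln 2)/2$. They applied the second moment
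method to the Not All Equal (NAE) satisfying assignments, those under which
each clause has both a true and a false literal. Their proof has three parts.
The Laplace method reduces the second moment to the maximum of a function of
the overlap of two assignments. A long calculation locates this maximum, which
gives satisfiability with probability bounded away from 0. Finally, Friedgut's
sharp threshold theorem~\cite{Fr} raises that probability to $1-o(1)$.

Achlioptas and Peres~\cite{AP} gave each assignment a weight that factors over
the clauses, and reached $2^k\ln 2-O(k)$. The work closest to ours is that of
Wei and Ermon~\cite{WE}. They wrote the second moment in terms of the Fourier
coefficients of the clause weight and made the coefficients of degree one
vanish. The maximization then becomes easy up to density $2^{k-1}-O(k)$. This
is the simplest earlier route to the Achlioptas--Moore bound that we know. It
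still uses the Laplace lemma of~\cite{AM}, and it yields only a probability
bounded away from 0, so it too must be completed by a sharp threshold theorem.

Much more is now known about $r_k$. Coja-Oghlan and Panagiotou~\cite{CP}
located it up to an error vanishing as $k\to\infty$, and Ding, Sly and
Sun~\cite{DSS} determined it for large $k$. In recent preprints,
Carenini~\cite{Ca} and then OpenAI~\cite{OA} prove the Satisfiability
Threshold Conjecture, and Achlioptas and Vorobyev~\cite{AV} determine $r_k$
for all $k\ge3$. The arguments of~\cite{Ca,OA} supply an elementary substitute
for Friedgut's theorem, although one that takes several pages (see~\cite{Ga}).

In this paper we dispense with all three parts of the original proof. The idea
is to make the Fourier coefficients of degree \emph{two} vanish as well. For
large $k$ this costs little density, and it makes the variance tend to zero.
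Our main result is the following.

\begin{theorem}\label{thm:sat}
Let $k\ge3$ and $N=2^k-1-k-\binom k2$. For fixed $0<r<N/2$,
\[
 \Pr[F_k(n,rn)\text{ is unsatisfiable}]=O(n^{-1/2}).
\]
Consequently $r_k>2^{k-1}\ln2-d_k$ for all $k\ge2$, where $d_k=4$ for $k\le6$
and $d_k=(1+\ln2)/2$ for $k\ge7$.
\end{theorem}

The second sentence is the main theorem of~\cite{AM}, with an explicit choice
of $d_k$. There it is deduced from the following theorem. We do not need this
theorem for Theorem~\ref{thm:sat}, but our approach gives a short proof of it
too.

\begin{theorem}\label{thm:nae}
There is a sequence $t_k\to1/2$ such that $F_k(n,rn)$ is NAE-satisfiable
w.h.p.\ whenever $0\le r<2^{k-1}\ln2-(\ln2)/2-t_k$.
\end{theorem}

Our contribution is the proofs; better bounds on both thresholds are known. We
do not rederive the numerical bounds that~\cite{AM,AM2} give for individual
small $k$.

Throughout, $R$ is the average of $n$ independent uniform signs, and
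$Z=\sqrt n\,R$. In place of the Laplace method we use the following fact.

\begin{lemma}\label{lem:hoef}
If $0\le c<1/2$ and $j\ge0$, then $\sup_n\E[|Z|^je^{cZ^2}]<\infty$.
\end{lemma}

\begin{proof}
Hoeffding's inequality~\cite{Ho} states that $\Pr[|Z|\ge z]\le2e^{-z^2/2}$ for
$z\ge0$. So the expectation is at most
$\sum_{i\ge0}(i+1)^je^{c(i+1)^2}\cdot2e^{-i^2/2}<\infty$.
\end{proof}

Section~\ref{sec:second} contains the rest of the proof of
Theorem~\ref{thm:sat}, and Section~\ref{sec:int} explains the choice of
weight. Section~\ref{sec:ground} reduces Theorem~\ref{thm:nae} to two lemmata,
which are proved in Sections~\ref{sec:bounded} and~\ref{sec:boost}.
Section~\ref{sec:conc} lists some questions.

\section{The second moment method}\label{sec:second}

\subsection{Weighted counts}

From now on we draw the $km$ literals of the formula independently and
uniformly from all $2n$ literals. With probability at least
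$(1-\binom k2/n)^m=\Omega(1)$ no clause repeats a variable, and conditioned on
this event the formula is $F_k(n,m)$. Hence our bounds on failure
probabilities carry over to $F_k(n,m)$ at the cost of a constant factor.

For an assignment $\sigma$ and a literal $\ell$, let $\sigma(\ell)=1$ if
$\ell$ is false and $\sigma(\ell)=-1$ if it is true. Given real numbers
$a=(a_S)$ indexed by the nonempty sets $S\subseteq\{1,\dots,k\}$, and a clause
$C=\ell_1\vee\dots\vee\ell_k$, put
\[
 w_a(\sigma,C)=1-\sum_S a_S\prod_{i\in S}\sigma(\ell_i).
\]
For the formula $C_1\wedge\dots\wedge C_m$, define
\[
 X_a=2^{-n}\sum_\sigma\prod_{j=1}^m w_a(\sigma,C_j).
\]
If $\sum_Sa_S=1$, then $w_a(\sigma,C)=0$ whenever $\sigma$ falsifies $C$. In
that case $X_a=0$ for every unsatisfiable formula. The next identity is a
bilinear form of \cite[Lemma~4]{WE}.

\begin{lemma}\label{lem:mom}
For all $a$ and $b$ we have $\E[X_a]=1$ and
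\[
 \E[X_aX_b]=\E\Bigl[\Bigl(1+\sum_Sa_Sb_SR^{|S|}\Bigr)^m\Bigr].
\]
\end{lemma}

\begin{proof}
Fix assignments $\sigma,\tau$ that agree on a fraction $(1+x)/2$ of the
variables. A uniform literal $\ell$ has $\E[\sigma(\ell)]=\E[\tau(\ell)]=0$
and $\E[\sigma(\ell)\tau(\ell)]=x$. By independence,
$\prod_{i\in S}\sigma(\ell_i)\prod_{i\in T}\tau(\ell_i)$ has mean $x^{|S|}$ if
$S=T$, and mean 0 otherwise. Thus
\[
 \E[w_a(\sigma,C)\,w_b(\tau,C)]=1+\sum_Sa_Sb_Sx^{|S|}.
\]
Multiply over the $m$ independent clauses and average over $\sigma,\tau$. For
a uniform pair, $x$ is distributed as $R$, which gives the identity. Taking
$b=0$ gives $\E[X_a]=1$.
\end{proof}

\subsection{Random $k$-SAT}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
There are $N$ sets $S$ with $|S|\ge3$. Let $a_S=1/N$ for these sets and
$a_S=0$ for the others. Write $X=X_a$ and $c=r/N<1/2$. Since $|R|\le1$,
Lemma~\ref{lem:mom} gives
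\[
 \E[X^2]\le\E\bigl[(1+|R|^3/N)^m\bigr]\le\E\bigl[e^{cn|R|^3}\bigr].
\]
Now $n|R|^3=|Z|^3/\sqrt n\le Z^2$, and $e^y-1\le ye^y$. So, by
Lemma~\ref{lem:hoef},
\begin{equation}\label{eq:cubic}
 \E\bigl[e^{cn|R|^3}\bigr]-1\le\frac c{\sqrt n}\,\E\bigl[|Z|^3e^{cZ^2}\bigr]
 =O(n^{-1/2}).
\end{equation}
As $\E[X]=1$, Chebyshev's inequality yields
\[
 \Pr[\text{unsatisfiable}]\le\Pr[X=0]\le\E[X^2]-1=O(n^{-1/2}).
\]

Hence $r_k\ge N/2$, and it remains to compare constants. The ratio $N/2^k$ is
the probability of at least three heads in $k$ fair tosses, so it increases
with $k$. At $k=7$ it is $99/128>\ln2$. Thus $r_k>2^{k-1}\ln2$ for all
$k\ge7$. For $k=4,5,6$ we have $N/2=2.5,\,8,\,21$, which exceeds
$2^{k-1}\ln2-4$ in each case. For $k=2,3$ the latter number is negative.
\end{proof}

\section{Intuition}\label{sec:int}

\subsection{Why sets of size at least three}

In Lemma~\ref{lem:mom} the overlap $R$ typically has order $n^{-1/2}$, while
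the exponent $m$ has order $n$. A set of size $j$ therefore contributes order
$n^{1-j/2}$ to the logarithm of the integrand. Singletons make the second
moment diverge, and they are what \cite{AM}, \cite{AP} and \cite{WE} remove.
Pairs leave a constant factor greater than 1, which is why those proofs need a
sharp threshold. Larger sets contribute $o(1)$. Only $k+\binom k2$ of the
$2^k-1$ sets are singletons or pairs, so we can afford to discard them all.

The weight also has a direct meaning. Choose a uniformly random set of at
least three of the literals of $C$. Then $w_a(\sigma,C)/2$ is the probability
that an odd number of them are true. So $X$ is, up to normalization, the
average number of solutions of the $N^m$ linear systems obtained by
strengthening each clause to such a parity constraint. Replacing a disjunction
by a random parity is a familiar device from circuit complexity~\cite{Ra}. For
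$k=3$ there is just one system, and we recover the usual second moment
calculation for random 3-XORSAT (cf.~\cite{CDD}).

\subsection{The leading constant}

The restriction $c<1/2$ comes from bounding every $|R|^{|S|}$ by $|R|^3$,
although most sets have size near $k/2$. With a little more care, the same $X$
gives the asymptotic formula $r_k\sim2^k\ln2$ of Achlioptas and
Peres~\cite{AP}.

Indeed, fix $0<c<c'<\ln2$ and let $r=cN$. By the Chernoff bound there is
$x_0\in(0,1)$, depending only on $c'$, with $\Pr[|R|>x_0]\le2e^{-c'n}$. Let
$\psi(x)=N^{-1}\sum_{|S|\ge3}x^{|S|}$. On $(0,1]$ we have $\psi\le1$, and
$\psi(x)/x^3$ is nondecreasing. Also $\psi(x_0)\le(1+x_0)^k/N\to0$ as
$k\to\infty$. So for all large $k$ we have $c\psi(x)\le x^3/3$ on $[0,x_0]$,
and \eqref{eq:cubic} gives
\[
 \E[X^2]\le\E\bigl[e^{cn\psi(|R|)}\bigr]
 \le\E\bigl[e^{n|R|^3/3}\bigr]+2e^{(c-c')n}=1+O(n^{-1/2}).
\]
Thus $r_k\ge cN$ for all large $k$, and $N\sim2^k$.

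\section{Groundwork for random NAE $k$-SAT}\label{sec:ground}

Let $\mathcal E$ be the family of nonempty subsets of $\{1,\dots,k\}$ of even
size, and let $M=|\mathcal E|=2^{k-1}-1$. Suppose that $a$ is supported on
$\mathcal E$ and sums to 1. Then $w_a(\sigma,C)=0$ whenever all the literals
of $C$ have the same value, so $X_a=0$ unless the formula is NAE-satisfiable.

Discarding the pairs would now cost order $k^2$ in density, which is too much
for Theorem~\ref{thm:nae}. We start instead from $a_S=1/M$ for all
$S\in\mathcal E$. For this choice $X_a$ is the normalized number of
NAE-satisfying assignments, the variable used in~\cite{AM}. Its second moment
is $\E[f(R)^m]$, where
\[
 f(x)=1+M^{-2}\sum_{S\in\mathcal E}x^{|S|}\ \ge 1 .
\]
The first lemma is the second moment bound of~\cite{AM}, for which we give a
shorter proof.

\begin{lemma}\label{lem:bounded}
For every $\eps>0$ there is $k_0$ such that, if $k\ge k_0$ and
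$r=2^{k-1}\ln2-(\ln2)/2-1/2-\eps$, then $\sup_n\E[f(R)^{rn}]<\infty$.
\end{lemma}

The second lemma takes the place of Friedgut's theorem.

\begin{lemma}\label{lem:boost}
Let $k\ge4$ and $0<r<r^*$. If $\sup_n\E[f(R)^{r^*n}]<\infty$, then $F_k(n,rn)$
is NAE-satisfiable w.h.p.
\end{lemma}

To deduce Theorem~\ref{thm:nae}, let $\rho_k$ be the supremum of the densities
$r\ge 0$ at which NAE-satisfiability holds w.h.p. By monotonicity it holds
w.h.p.\ at every density below $\rho_k$. Set
$t_k=\max\{1/2,\ 2^{k-1}\ln2-(\ln2)/2-\rho_k\}$. For every $\eps>0$ the two
lemmata give $t_k\le1/2+\eps$ for all large $k$, so $t_k\to1/2$.

\section{Proof of Lemma~\ref{lem:bounded}}\label{sec:bounded}

In this section, asymptotic notation refers to $k\to\infty$ with $\eps$ fixed,
and is uniform in $n$ and in the overlap. Since $r=(M+1/2)\ln2-1/2-\eps$, we
have $r/M=\ln2+O(2^{-k})$. Since $(M+1/2)\ln(1+1/M)=1+O(M^{-2})$, we also have
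\begin{equation}\label{eq:slack}
 r\ln(1+1/M)-\ln2=-(1+2\eps+o(1))\,2^{-k}.
\end{equation}
For $0\le t\le1/2$, let $s=(1-t)^k+t^k\le1$. The binomial theorem gives
$\sum_{S\in\mathcal E}(1-2t)^{|S|}=(M+1)s-1$, and hence
\begin{equation}\label{eq:f}
 f(1-2t)=\Bigl(1+\frac1M\Bigr)\Bigl(1-\frac{1-s}M\Bigr)\le1+\frac sM .
\end{equation}
We split $\E[f(R)^{rn}]$ according to whether $|R|\le1-2/k$.

\paragraph{Small overlaps.}
The ratio $(f(x)-1)/x^2$ is nondecreasing in $|x|$. So for $|x|\le1-2/k$ and
large $k$, \eqref{eq:f} with $t=1/k$ gives
\[
 r\ln f(x)\le r(f(x)-1)\le\frac rM\cdot\frac{(1-1/k)^k+k^{-k}}{(1-2/k)^2}\,x^2
 =\Bigl(\frac{\ln2}e+o(1)\Bigr)x^2\le\frac{x^2}3 .
\]
This range contributes at most $\E[e^{Z^2/3}]$, which is bounded by
Lemma~\ref{lem:hoef}.

\paragraph{Large overlaps.}
Let $0\le t<1/k$ with $tn$ an integer, and put $\lambda=(r/M)\,k(1-t)^{k-1}$.
Since $1-s\ge kt(1-t)^{k-1}$, the identity in \eqref{eq:f} gives
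$f(1-2t)^r\le(1+1/M)^re^{-\lambda t}$. The event $|R|=1-2t$ has probability
$2^{1-n}\binom n{tn}\le2^{1-n}(e/t)^{tn}$. By \eqref{eq:slack}, it contributes
at most
\[
 2\exp\Bigl(n\bigl[\,h-(1+2\eps+o(1))\,2^{-k}\bigr]\Bigr),
 \qquad h=t(1-\ln t-\lambda),
\]
where $h=0$ if $t=0$.

We claim that $h\le(1+o(1))2^{-k}$. As $(1-t)^{k-1}\ge1/e$, we have
$\lambda\ge k/5$ for large $k$. Thus $h\le0$ if $t\ge e^{1-k/5}$. If instead
$0<t<e^{1-k/5}$, then $\lambda=k\ln2+o(1)$, and the inequality $1+\ln y\le y$
gives
\[
 h=t\bigl(1+\ln(e^{-\lambda}/t)\bigr)\le e^{-\lambda}=(1+o(1))\,2^{-k}.
\]
This proves the claim. So for large $k$, the large overlaps together
contribute at most $2(n+1)\exp(-\eps2^{-k}n)$, which is bounded in $n$.\qed

\section{Proof of Lemma~\ref{lem:boost}}\label{sec:boost}

We would like the coefficient of the pairs to be 0, but the hypothesis only
lets us vary it slightly around $1/M$. We reach 0 by extrapolation. This does
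the job often done by small subgraph conditioning~\cite{RW}, without counting
cycles.

Let $q=\binom k2$, and note that $q<M$ because $k\ge4$. For real $\theta$
define $a(\theta)$, supported on $\mathcal E$, by
\[
 a_S(\theta)=\theta\quad\text{if }|S|=2,\qquad
 a_S(\theta)=\frac{1-q\theta}{M-q}\quad\text{for all other }S\in\mathcal E .
\]
These coefficients sum to 1. So $Y_\theta=X_{a(\theta)}$ has mean 1 and
vanishes unless the formula is NAE-satisfiable. Choose $p>1$ with
$p^3r\le r^*$. At $\theta=1/M$ all the coefficients on $\mathcal E$ equal
$1/M$. Hence there is an open interval $J$ containing $1/M$ on which
$0\le a_S(\theta)\le p/M$ for all $S$.

Fix $\theta,\eta\in J$. By Lemma~\ref{lem:mom},
$\E[Y_\theta Y_\eta]=\E[W_n]$, where
\[
 W_n=\Bigl(1+\sum_{S\in\mathcal E}a_S(\theta)a_S(\eta)R^{|S|}\Bigr)^m .
\]
Only even powers of $R$ occur, so Bernoulli's inequality gives
\[
 1\le W_n\le\bigl(1+p^2(f(R)-1)\bigr)^m\le f(R)^{p^2rn}.
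\]
By hypothesis, then, $\E[W_n^p]$ is bounded, and so the $W_n$ are uniformly
integrable. Moreover,
\[
 W_n=\bigl(1+q\theta\eta Z^2/n+O(Z^4/n^2)\bigr)^m .
\]
By the central limit theorem, $W_n$ converges in distribution to
$e^{rq\theta\eta G^2}$, where $G$ is a standard normal variable. By uniform
integrability, the limit has finite mean and
\begin{equation}\label{eq:kernel}
 \lim_{n\to\infty}\E[Y_\theta Y_\eta]=\E\bigl[e^{rq\theta\eta G^2}\bigr]
 =\sum_{j\ge0}\gamma_j^2\,\theta^j\eta^j,
 \qquad\gamma_j=\sqrt{(rq)^j\,\E[G^{2j}]/j!}>0 .
\end{equation}

Taking $\eta=\theta$ shows that $v_\theta=(\gamma_j\theta^j)_{j\ge0}$ lies in
$\ell^2$ for each $\theta\in J$. The limit in \eqref{eq:kernel} is then
$\langle v_\theta,v_\eta\rangle$. These vectors span a dense subspace of
$\ell^2$. Indeed, if $u\in\ell^2$ is orthogonal to all of them, then the power
series $\sum_ju_j\gamma_j\theta^j$ converges and vanishes throughout the open
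interval $J$, which forces $u=0$.

Let $v_0=(1,0,0,\dots)$ and $\delta>0$. By density there are finitely many
$\theta_i\in J$ and real numbers $\beta_i$, all independent of $n$, with
$\|v_0-\sum_i\beta_iv_{\theta_i}\|^2<\delta$. Every $Y_{\theta_i}$ vanishes if
the formula is not NAE-satisfiable. Using \eqref{eq:kernel} and
$\E[Y_\theta]=1=\langle v_0,v_\theta\rangle$, we obtain
\[
 \Pr[\text{not NAE-satisfiable}]
 \le\E\Bigl[\Bigl(1-\sum_i\beta_iY_{\theta_i}\Bigr)^2\Bigr]
 \longrightarrow\Bigl\|v_0-\sum_i\beta_iv_{\theta_i}\Bigr\|^2<\delta .
\]
As $\delta$ was arbitrary, the probability tends to 0.\qed

\section{Conclusions}\label{sec:conc}

With a clause weight that has no terms of degree one or two, the order of the
random $k$-SAT threshold follows from Chebyshev's inequality. For NAE $k$-SAT
with $k\ge4$, it is enough to be able to vary the terms of degree two. Two
questions suggest themselves.
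\begin{enumerate}
\item Is there a comparably short proof of $r_k=2^k\ln2-O(1)$?
\item For which other random constraint satisfaction problems can the
extrapolation of Section~\ref{sec:boost} replace a sharp threshold theorem? It
needs a free parameter in the weight, and NAE 3-SAT already has none.
\end{enumerate}

\end{document}
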